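# Near-Optimal Grid Sampling of Arbitrary Bands on Product Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kronecker-structured sampler selects vertices from each factor of a product graph and observes the resulting grid. We determine, up to an explicit additive term, how many vertices such a sampler needs for an arbitrary spectral support of size $K$. Suppose that some Kronecker product of dense measurement matrices, with $l_r$ rows in factor $r$, identifies the signals. Then, on any connected factor graphs and for almost all edge weights, it suffices to select $l_r+O(\sqrt{l_r\log K}+\log K)$ vertices in factor $r$. A depth-first search finds these vertices without using the weights or the shape of the support. As a consequence, grids asymptotically attain the critical number $K$ of samples whenever the sections of the support are small. For two factors we give a sharp condition on the sections. We also prove the corresponding theorem for Cartesian sampling of bandlimited functions near the Landau density.

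**Index terms:** Critical sampling, graph signal processing, Landau density, product graphs, sparse sampling.

## 1. Introduction

Data indexed by several domains, such as sensors and time or users and items, can be modeled on a product of graphs. Ortiz-Jiménez, Coutino, Chepuri and Leus [1, 2] proposed to sample such data on a *grid*, the product of one vertex set from each factor. A grid needs few sensors and can be designed on the factors. The graph model of [1], like that of [3], encloses the spectrum in a rectangle and takes at least one sample for every frequency in it.

Many spectra are far from rectangular. A wave occupies a thin neighborhood of a dispersion curve, whose bounding rectangle may be the whole frequency plane. For such bands, the schemes of [4, 5] reach the critical number of samples by giving up the grid. Likewise, Landau's density bound [6] in Euclidean space can be approached by sets without product structure [7]. Much less is known about grids. Even for a diagonal support of size $K$ on $R$ factors, the guarantee in [2] uses $K+R-1$ factor vertices, whereas counting equations allows $RK^{1/R}$.

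We answer the question for every support and every topology, with generic edge weights. Our benchmark may apply arbitrary dense matrices to the factors. The main result, Theorem 1, says that vertex selection matches this benchmark in each factor, up to a term that is negligible once $l_r\gg\log K$. Theorem 2 gives explicit rates, and Theorem 3 carries them to Euclidean space, where no genericity is needed.

The closest earlier results concern matrices that can be chosen freely. For two factors, the benchmark is the tensor matroid of [8], and sketches of supports with small sections were studied in [9]. Random Reed–Solomon codes [10] and folded Reed–Solomon codes [11] are known to simulate random linear codes. There the loss, or the folding length, is polynomial in an ambient dimension that in our problem can be as large as $K$. We reduce the loss for generic Vandermonde matrices to $\log_2K$, and then locate such matrices inside the Fourier basis of any connected graph. For a single graph, generic simplicity of the spectrum was proved in [12], and Galois groups were used in [13] to obtain nonzero eigenvector minors.

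## 2. Background and modeling

We write $[N]=\{1,\dots,N\}$ and $l_S=\prod_{r\in S}l_r$. Vector spaces are complex. A property is *generic* if it holds off the zero set of a nonzero polynomial.

### 2.1. Signals on product graphs

Let $\mathcal G_1,\dots,\mathcal G_R$, $R\ge2$, be connected undirected graphs with $N_r\ge2$ vertices and positive edge weights. The columns of $U_r$ are orthonormal Laplacian eigenvectors of $\mathcal G_r$, in order of increasing eigenvalue. A *band* is any nonempty set $\Omega\subseteq[N_1]\times\dots\times[N_R]$. Its signals are the vectors
$$x=(U_1\otimes\dots\otimes U_R)\,x_{\rm f},\qquad \operatorname{supp}x_{\rm f}\subseteq\Omega .$$
Throughout, $K\ge2$ is an upper bound on $|\Omega|$, and $\kappa=\log_2(2K)$.

### 2.2. Kronecker samplers

Matrices $A_r\in\mathbb C^{l_r\times N_r}$ *resolve* $\Omega$ if the columns of $A_1\otimes\dots\otimes A_R$ indexed by $\Omega$ are independent. We call $(l_1,\dots,l_R)$ *feasible* if such matrices exist. Feasibility does not depend on the graphs.

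Let $\Phi_r$ select a vertex set $\mathcal L_r$ of $\mathcal G_r$. The grid $\mathcal L_1\times\dots\times\mathcal L_R$ is a *uniqueness set* if the matrices $\Phi_rU_r$ resolve $\Omega$. In that case least squares recovers every signal of the band from noiseless samples, and $(|\mathcal L_1|,\dots,|\mathcal L_R|)$ is feasible.

For $S\subseteq[R]$, the *section size* $\Delta_S$ is the largest number of points of $\Omega$ that agree in all coordinates outside $S$. We abbreviate $\Delta_{\{r\}}$ to $\Delta_r$. Counting dimensions shows that feasibility requires
$$\Delta_S\le l_S\quad\text{for all }S\subseteq[R].\tag{1}$$
The case $S=[R]$ is the critical sampling bound $|\Omega|\le l_1\cdots l_R$.

## 3. Sampler design

We replace dense matrices by vertex samplers one factor at a time. The following quantity measures what the other factors demand from the one being replaced. Related subspace conditions appear in [10, 11].

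**Definition 1 (Load).** The load of a finite family $\mathcal B=(B_i)$ of subspaces of $\mathbb C^n$ is
$$\mu(\mathcal B)=\max_{Z\ne0}\frac{\sum_i\dim(B_i\cap Z)}{\dim Z},$$
where $Z$ ranges over subspaces. A matrix with columns $a_i$ *separates* $\mathcal B$ if $\sum_i a_i\otimes b_i=0$ with $b_i\in B_i$ forces every $b_i$ to vanish.

If a matrix with $l$ rows separates $\mathcal B$, then $\bigoplus_i(B_i\cap Z)$ embeds in $\mathbb C^l\otimes Z$. Hence $\mu(\mathcal B)\le l$.

Fix a factor $r$, and cut $\Omega$ into slices $\Omega_i$ according to the $r$th coordinate. Let $B_i$ be spanned by the columns of $\bigotimes_{q\ne r}A_q$ indexed by $\Omega_i$. These subspaces lie in a common space of dimension at most $K$. The matrices $A_1,\dots,A_R$ resolve $\Omega$ exactly when the columns of each slice are independent and $A_r$ separates $(B_i)$.

We call a tuple of positive integers $(l_1,\dots,l_R)$ *admissible* if there are $A_2,\dots,A_R$, with $l_2,\dots,l_R$ rows, for which the slices along factor 1 have independent columns and load at most $l_1$. Every feasible tuple is admissible.

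Our sampler uses a standard property of depth-first search [14]: the stack is a path that separates the finished vertices from the unvisited ones. It runs in linear time.

> **Algorithm 1. Vertex selection in one factor**
>
> **Input:** a connected graph with $N$ vertices, and integers $l,K$.
>
> 1. Set $\rho=\min\{1,l/(N-1)\}$ and $\tau=\sqrt{2l\kappa}+2\kappa$.
> 2. Let the path $\mathcal H$ consist of one vertex, let $\mathcal W$ contain the other vertices, and let $\mathcal F=\varnothing$.
> 3. While $\mathcal W\neq\varnothing$ and $|\mathcal F|<\rho(|\mathcal F|+|\mathcal W|)+\tau$: if the last vertex of $\mathcal H$ has a neighbor in $\mathcal W$, move that neighbor to the end of $\mathcal H$; otherwise move the last vertex of $\mathcal H$ to $\mathcal F$.
> 4. Write $\mathcal H=(h_0,\dots,h_m)$ and set $f=\min\{m,\lceil\rho m+\tau\rceil\}$.
>
> **Return** $\mathcal L=\mathcal F\cup\{h_0,\dots,h_f\}$.

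**Theorem 1.** *Let $(l_1,\dots,l_R)$ be feasible, or merely admissible, for $\Omega$. Let $\mathcal L_r$ be the output of Algorithm 1 on $(\mathcal G_r,l_r,K)$. Then*
$$|\mathcal L_r|\le l_r+3\sqrt{l_r\kappa}+6\kappa,\tag{2}$$
*and for Lebesgue-almost all positive edge weights the grid $\mathcal L_1\times\dots\times\mathcal L_R$ is a uniqueness set for $\Omega$. If $\mathcal G_r$ has a Hamiltonian path, the first $\min\{N_r,l_r+\lfloor\kappa\rfloor\}$ vertices of that path may be used as $\mathcal L_r$ instead.*

*Proof.* See Appendix A. ∎

The overhead does not depend on the number of factors, their sizes or their topologies. Since there are finitely many bands, one grid serves all bands of size at most $K$ for which the tuple is admissible.

Theorem 1 also controls the budget $\sum_r|\mathcal L_r|$ used in [1, 2]. Let $L^\star$ be the minimum of $\sum_r l_r$ over feasible tuples. For almost all weights, the smallest budget of a uniqueness grid lies between
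$$L^\star\qquad\text{and}\qquad L^\star+3\sqrt{RL^\star\kappa}+6R\kappa .$$

We next show that the necessary conditions (1) are close to sufficient.

**Theorem 2.**

*(a) For $R=2$, the pair $(l_1,l_2)$ is admissible if*
$$K\le l_1l_2\qquad\text{and}\qquad \frac{\Delta_1}{l_1}+\frac{\Delta_2}{l_2}\le1.\tag{3}$$

*(b) For every $R\ge2$ and $0<\varepsilon\le1$ there is $\delta=\delta(R,\varepsilon)>0$ with the following property. A tuple is admissible if $(1+\varepsilon)K\le l_1\cdots l_R$, all $l_r\ge\kappa/\delta$, and $\Delta_S\le\delta l_S$ for every nonempty proper $S\subset[R]$.*

*Proof.* See Appendix B. ∎

Condition (3) resembles the minimum degree condition conjectured for graph rigidity in [15]. Its constant 1 cannot be increased. Let $\Omega$ consist of two $\Delta\times\Delta$ squares with disjoint rows and columns, and let $l_1=l_2<2\Delta$. Then $A_1$ and $A_2$ have kernel vectors $(x,x')$ and $(y,y')$, split according to the squares. If each square is resolved, all four parts are nonzero, and $x\otimes y-x'\otimes y'$ is invisible. So no such pair is feasible, although $|\Omega|=2\Delta^2$.

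To read off a sample count, take $K=|\Omega|$ and $P=\max\{K,4\Delta_1\Delta_2\}$. Apply Theorems 1 and 2(a) with $l_1=\lceil\sqrt{P\Delta_1/\Delta_2}\,\rceil$ and $l_2=\lceil\sqrt{P\Delta_2/\Delta_1}\,\rceil$. Together with (1), this gives the following.

**Corollary 1.** *Let $R=2$, $K=|\Omega|\to\infty$ and $\Delta_1,\Delta_2=o(K/\log^2K)$. For any connected factors and almost all weights, the size $n_{\rm grid}$ of the smallest uniqueness grid satisfies*
$$\max\{K,\Delta_1\Delta_2\}\le n_{\rm grid}\le(1+o(1))\max\{K,4\Delta_1\Delta_2\}.$$
*In particular, grids are asymptotically critical when $K\ge4\Delta_1\Delta_2$.*

The same conditions apply to classical bandlimited functions. For a compact set $\Sigma\subset\mathbb R^R$, let $\Delta_S(\Sigma)$ be the supremum of the $|S|$-dimensional measures of its sections in the directions $S$.

**Theorem 3.** *Let $\Sigma\subset\mathbb R^R$ be compact and of positive measure. Suppose that $D_1,\dots,D_R>0$ satisfy one of the following:*

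*(a) $R=2$, $|\Sigma|<D_1D_2$ and $\Delta_1(\Sigma)/D_1+\Delta_2(\Sigma)/D_2<1$.*

*(b) $(1+\varepsilon)|\Sigma|<D_1\cdots D_R$ and $\Delta_S(\Sigma)<\delta(R,\varepsilon)D_S$ for every nonempty proper $S$.*

*Then there are periodic sets $\Lambda_r\subset\mathbb R$ of density less than $D_r$, and constants $c,C>0$, such that*
$$c\|g\|_2^2\le\sum_{x\in\Lambda_1\times\dots\times\Lambda_R}|g(x)|^2\le C\|g\|_2^2$$
*for all $g\in L^2(\mathbb R^R)$ with Fourier transform supported in $\Sigma$.*

*Proof.* See Appendix C. ∎

By [6], every stable sampling set has density at least $|\Sigma|$. Thus Cartesian sets come arbitrarily close to the optimal density for every planar spectrum with $|\Sigma|\ge4\Delta_1(\Sigma)\Delta_2(\Sigma)$.

## 4. Examples

The figures in this section are evaluations of the bounds above, for almost all weights.

### 4.1. A dispersion band

Take two connected graphs with $10^6$ vertices each, and $\Omega=\{(i,j):|i-j|<5000\}$. The bounding rectangle contains every frequency, so the rectangular model requires all $10^{12}$ vertices. Condition (3) holds with $K=10^{10}$ and $l_1=l_2=10^5$. Algorithm 1 selects fewer than $105{,}800$ vertices per factor, or $1.12\%$ of the product graph. Even an unstructured sampler needs more than $0.99\%$.

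### 4.2. Diagonal cores

For a diagonal band of size $K$, every proper section has size 1. For fixed $R$, Theorems 1 and 2(b) give a uniqueness grid with $(1+o(1))RK^{1/R}$ factor vertices. This is optimal by (1) and the arithmetic–geometric mean inequality. Counts of this kind were known for unconstrained or Vandermonde factor matrices [16]. Here they hold for the Fourier bases of arbitrary connected graphs.

### 4.3. Exceptional weights and noise

Some weights must be excluded in Theorem 1. Let each factor be a star whose leaves come in pairs of equal weight, with different weights for different pairs. Each pair supports an eigenvector of a simple eigenvalue. A diagonal band built from $K$ of these eigenvectors needs $K$ vertices in each factor.

By continuity, grids with fewer than $K$ vertices in some factor are arbitrarily ill-conditioned for nearby weights. Therefore no noise bound independent of the weights can accompany Theorem 1.

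## 5. Conclusions

For generic edge weights, the number of vertices that a grid needs in each factor is determined by the band alone, up to the overhead in (2). When the sections of the band are small, the grid structure costs asymptotically nothing, both on graphs and in Euclidean space. The graph results concern exact recovery, and Algorithm 1 does not optimize conditioning. We leave open whether a logarithmic overhead suffices on all graphs, and whether all vertex sets of the size in (2) work.

## Appendix A. Proof of Theorem 1

### A.1. Generic Vandermonde matrices

The next lemma combines the rank concentration argument of [17, 18] with a pole count in the spirit of the Wronskian method of [19].

**Lemma 1.** *Let $B_1,\dots,B_M\subseteq\mathbb C^n$ have load $\mu$, and let the integer $f$ satisfy $f+1>\mu+\log_2n$. Then $(\lambda_i^k)_{0\le k<f,\ i\in[M]}$ separates the family for generic $\lambda\in\mathbb C^M$.*

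*Proof.* Suppose not. Then separation fails for every $\lambda$, and in particular when $\lambda_1=0$. Solve the linear system over $\mathbb C(\lambda_2,\dots,\lambda_M)$, clear denominators, and substitute $\lambda_i-\lambda_1$ for $\lambda_i$. Since polynomials of degree less than $f$ form a translation-invariant space, we obtain polynomial maps $b_i(\lambda)\in B_i$, not all zero, with
$$\sum_i\lambda_i^k\,b_i(\lambda)=0\quad(0\le k<f),\qquad b_i(\lambda+x\mathbf 1)=b_i(\lambda).$$
Define $G(\lambda)=\sum_i b_i(\lambda)/\lambda_i$ on $(\mathbb C\setminus\{0\})^M$. Then
$$G(\lambda+x\mathbf 1)=\sum_i\frac{b_i(\lambda)}{x+\lambda_i}=O(|x|^{-f-1})\qquad(x\to\infty).\tag{4}$$
Let $Z$ be the span of the values of $G$, and let $d=\dim Z$. Taking residues in (4) shows that $b_i(\lambda)\in Z$ when $\lambda$ has distinct coordinates, and hence for all $\lambda$. In particular $d\ge1$. Put $y_i=\dim(B_i\cap Z)$.

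We claim that there are a point $\lambda^0$ with distinct coordinates and points $\lambda^1,\dots,\lambda^d$ such that the vectors $G(\lambda^k)$, $k\in[d]$, form a basis of $Z$, and each $\lambda^k$ differs from $\lambda^0$ on a set $J_k$ of at most $\log_2d$ coordinates.

Fix a graded monomial order. Call a multi-index $\alpha$ *new* if $\partial^\alpha G$ is not a $\mathbb C(\lambda)$-linear combination of earlier derivatives. The Taylor coefficients of $G$ at any point span $Z$, so exactly $d$ indices are new. Differentiating a dependence shows that if $\alpha$ is not new, then neither is any $\alpha+e_j$. Thus all indices coordinatewise below a new $\alpha$ are new, and $2^{|\operatorname{supp}\alpha|}\le d$.

Choose $\lambda^0$ generically, so that the new derivatives are independent there. The vector $\partial^\alpha G(\lambda^0)$ lies in the span of the values of $G$ at points that agree with $\lambda^0$ outside $\operatorname{supp}\alpha$. As $\alpha$ runs over the new indices, these values therefore span $Z$. This proves the claim.

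In a basis of $Z$, consider the rational function
$$D(x)=\det\Big[\,G(\lambda^k+x\mathbf 1)\prod_{i\in J_k}(x+\lambda_i^k)\,\Big]_{k=1}^d .$$
We have $D(0)\neq0$. Each column has at most simple poles, located at the points $-\lambda^0_i$, and its residue at $-\lambda_i^0$ lies in $B_i\cap Z$. After a constant change of basis, at most $y_i$ rows have a pole there. Hence $D(x)\prod_i(x+\lambda_i^0)^{y_i}$ is a nonzero polynomial. Comparing with the decay in (4) gives
$$d(f+1)\le\sum_iy_i+\sum_k|J_k|\le d\mu+d\log_2d,$$
a contradiction. ∎

### A.2. Eigenvectors of trees

Consider a tree with $M\ge1$ edges, edge weights $w$, and fixed vertex masses $\nu_v>0$. Let $L_w$ be its Laplacian, and put
$$S_w=\operatorname{diag}(\nu)^{-1}L_w,\qquad \chi_w(x)=\det(xI-S_w)/x .$$
For a general connected graph we define $\chi_w$ in the same way, with unit masses.

**Lemma 2.** *For a tree, $\chi_w(x)$ is irreducible in $\mathbb C[w,x]$, and its $M$ nonleading coefficients are algebraically independent. For any connected graph, $\chi_w$ generically has distinct roots, and their monodromy group over complex $w$ is the full symmetric group.*

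*Proof.* Let $E$ be the oriented incidence matrix of the tree and $\Gamma=E^T\operatorname{diag}(\nu)^{-1}E$. This matrix is positive definite, and $\Gamma_{ee'}\ne0$ for adjacent edges. We have
$$\chi_w(x)=\det(xI-\operatorname{diag}(w)\Gamma)=\sum_{J\subseteq[M]}(-1)^{|J|}\det(\Gamma_{J,J})\,x^{M-|J|}\prod_{e\in J}w_e .$$
The coefficient of $x^{M-k}$ has lexicographic leading monomial $w_1\cdots w_k$. These monomials are algebraically independent, and so are the coefficients.

Suppose that $\chi_w$ is a product of two nonconstant factors. We may take them homogeneous and monic in $x$. Each $w_e$ occurs in exactly one factor, and each factor contains some $w_e$ because $x\nmid\chi_w$. By connectivity, two adjacent edges $e,e'$ belong to different factors. Setting all other weights to zero gives
$$\Gamma_{ee}\Gamma_{e'e'}-\Gamma_{ee'}^2=\Gamma_{ee}\Gamma_{e'e'},$$
which is false.

For the monodromy on trees, use induction on $M$. Irreducibility makes the group transitive. When the weight of a leaf edge is zero, $\chi_w$ is $x$ times the polynomial of the smaller tree, whose roots are generically distinct and nonzero. Loops in that hyperplane thus realize all permutations fixing one root. A transitive group with this property is the full symmetric group. For a general graph, use loops whose weights are supported on a spanning tree. ∎

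**Lemma 3.** *Let $h$ be a vertex of the tree, and let $\mathcal F$ be a union of components of the tree minus $h$. Let $B_1,\dots,B_M$ have load $\mu$ in a space of dimension at most $K$. Assume that $|\mathcal F|=M$ or $|\mathcal F|+1>\mu+\log_2K$. Then, for generic $w$, the spectrum of $S_w$ is simple and its nonconstant eigenvectors $u_1,\dots,u_M$ have the following property. If $b_i\in B_i$ and $\sum_iu_i(v)b_i$ is constant on $\mathcal F\cup\{h\}$, then all $b_i=0$.*

*Proof.* By Lemma 2, no nonzero symmetric polynomial in the roots $\lambda_1,\dots,\lambda_M$ of $\chi_w$ vanishes identically in $w$. So the roots are generically distinct and nonzero. This settles the case $|\mathcal F|=M$.

In the other case, take a nonzero minor supplied by Lemma 1 with $f=|\mathcal F|$, and multiply it over all permutations of the variables. The same observation shows that $(\lambda_i^k)_{k<f}$ generically separates the family, for every ordering of the roots.

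Delete row and column $h$ from $S_w$. The characteristic polynomial of the result is monic of degree $M$, and it differs from $\chi_w$ because the traces differ. By irreducibility, the two polynomials generically have no common root. Hence $u_i(h)\ne0$. Also $\psi(\lambda_i)\neq0$, where $\psi$ is the characteristic polynomial of the block $S_{\mathcal F}$ of $S_w$ indexed by $\mathcal F$.

Let $z_i$ be the restriction of $u_i-u_i(h)\mathbf 1$ to $\mathcal F$. Since $S_w\mathbf 1=0$, we have $(S_{\mathcal F}-\lambda_iI)z_i=\lambda_iu_i(h)\mathbf 1$. Therefore
$$z_i=-\frac{\lambda_iu_i(h)}{\psi(\lambda_i)}\,p(\lambda_i),\qquad p(x)=\operatorname{adj}(xI-S_{\mathcal F})\mathbf 1 .$$
The $z_i$ span $\mathbb C^{\mathcal F}$, because $\mathbf 1,u_1,\dots,u_M$ is a basis. So the $f$ entries of $p$ are independent, and they form a basis of the polynomials of degree less than $f$. Up to an invertible row operation and nonzero column scalings, $[z_i]$ is thus the Vandermonde matrix above. The constancy hypothesis says that $\sum_i z_i\otimes b_i=0$, and the lemma follows. ∎

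### A.3. Splitting a family

If $P_i$ is the orthogonal projection onto $B_i$, then $\dim(B_i\cap Z)\le\operatorname{tr}(P_iP_Z)$. Consequently
$$\mu(\mathcal B)\le\Big\|\sum_iP_i\Big\|.\tag{5}$$

We use the matrix Chernoff bound for sampling without replacement [20, Thm. 2.2] in the following form. Let $X$ be the sum of a uniformly random subfamily, of fixed size, of $n\times n$ matrices between $0$ and $I$. If $a=\|\mathbb EX\|$, then for $t>0$
$$\Pr\{\|X\|\ge a+t\}\le n\,e^{-t^2/(2a+t)}.\tag{6}$$

**Lemma 4.** *Let $M$ subspaces of $\mathbb C^n$, $n\le K$, have load at most $l$, and let $M=M_1+M_2$. The family can be partitioned into parts of sizes $M_1,M_2$ whose loads are at most $lM_j/M+\sqrt{2l\kappa}+\kappa$, $j=1,2$.*

*Proof.* We first make (5) nearly tight by a change of coordinates, using a scaling argument familiar from Brascamp–Lieb theory [21]. Let the columns of $E_i$ be a basis of $B_i$, and fix $\eta>0$. For positive definite $Q$, put
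$$\Psi(Q)=\sum_i\log\det(E_i^HQE_i)-(l+\eta)\log\det Q+\operatorname{tr}Q .$$
Write $Q=V\operatorname{diag}(e^{t_k})V^H$ with $V$ unitary and $t_1\le\dots\le t_n$. By Cauchy–Binet,
$$\det(E_i^HQE_i)=\sum_{|J|=\dim B_i}|\det(V^HE_i)_J|^2\,e^{\sum_{k\in J}t_k}.$$

Let $Z_k$ be spanned by the first $k$ columns of $V$. If $J_i$ is the set of indices at which $\dim(B_i\cap Z_k)$ increases, then $\det(V^HE_i)_{J_i}\ne0$ and
$$C_k:=\sum_i|J_i\cap[k]|\le lk\quad\text{for all }k .$$
The maximum of $\prod_i|\det(V^HE_i)_{J_i}|^2$ over all tuples $(J_i)$ satisfying these inequalities is therefore positive. It is continuous in $V$, so by compactness it is at least some $c>0$. For any such tuple, summation by parts gives
$$\sum_i\sum_{k\in J_i}t_k-l\sum_kt_k=(C_n-ln)t_n+\sum_{k<n}(lk-C_k)(t_{k+1}-t_k)\ge-ln\max\{t_n,0\}.$$
Hence
$$\Psi(Q)\ge\log c-ln\max\{t_n,0\}+\sum_k(e^{t_k}-\eta t_k).$$
The right side tends to infinity with $\max_k|t_k|$, so $\Psi$ has a minimizer $Q$. The vanishing of the gradient there reads $\sum_iP_i=(l+\eta)I-Q$, where $P_i$ projects orthogonally onto $Q^{1/2}B_i$. This change of coordinates preserves all loads.

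Now choose the partition uniformly at random, and let $t=\sqrt{2l\kappa}+\kappa$. Then $t^2\ge(2l+t)\kappa$ and $Ke^{-\kappa}<1/2$. For small $\eta$, the bound (6) is less than $1/2$ for each part. By (5), some partition has loads at most $(l+\eta)M_j/M+t$. There are finitely many partitions, so we may let $\eta\to0$. ∎

### A.4. Replacing one factor

**Proposition 1.** *Let $\mathcal L$ be the output of Algorithm 1, or the initial segment of a Hamiltonian path described in Theorem 1, and let $\Phi$ select $\mathcal L$. Let $B_1,\dots,B_N$ have load at most $l$ in a space of dimension at most $K$. For almost all positive weights, the Laplacian has simple spectrum and $\Phi U$ separates $(B_i)$.*

*Proof.* **1. Reduction to one example.** Let $\mathcal X$ be the set of tuples $(w,\lambda_2,\dots,\lambda_N)$ in which $w$ is complex and the $\lambda_i$ are distinct, nonzero, and list the roots of $\chi_w$. By the monodromy statement of Lemma 2, $\mathcal X$ is a connected complex manifold with local coordinates $w$.

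Take $u_1$ constant, and choose eigenvectors $u_i$ for the $\lambda_i$ locally holomorphically. Separation does not depend on their scaling, so its failure defines a closed analytic subset of $\mathcal X$. If this subset is proper, it has empty interior. It then meets the real weights in a null set on every local sheet, including the sheet of increasingly ordered eigenvalues.

It therefore suffices to find one weight vector, possibly with zero entries, for which the spectrum is simple and separation holds for *some* ordering of the nonconstant eigenvectors. For a Hamiltonian path, Lemma 3 provides it: give weight zero to the edges off the path, and let $h$ be the last selected vertex. The lemma yields $b_2=\dots=b_N=0$, and then $b_1=0$.

**2. Two trees.** Consider Algorithm 1. No edge ever joins $\mathcal F$ to $\mathcal W$, so by connectivity $\mathcal H$ never becomes empty. If $\rho=1$, all vertices are selected and separation is trivial. Assume that $\rho=l/(N-1)<1$.

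Extend the final path $\mathcal H$ to a spanning tree. Let $\mathcal T_1$ be the path $\mathcal H$ with unit masses. Let $\mathcal T_2$ be the spanning tree with $\mathcal H$ contracted to a vertex $h$ of mass $m+1$, all other masses being 1. These trees have $M_1=m$ and $M_2=|\mathcal F|+|\mathcal W|$ edges. A tree with no edges is ignored below.

By Lemma 4, partition $\{2,\dots,N\}$ into sets $I_j$ of size $M_j$ whose loads $\mu_j$ satisfy
$$\mu_j+\log_2K\le\rho M_j+\tau .$$
By the choice of $f$, Lemma 3 applies to $\mathcal T_1$ with the set $\{h_0,\dots,h_{f-1}\}$, the vertex $h_f$ and the family $I_1$. By the stopping rule, it applies to $\mathcal T_2$ with the set $\mathcal F$, the vertex $h$ and the family $I_2$. Fix positive weights $w^1,w^2$ for which its conclusions hold.

**3. A limit.** Give the path the weights $tw^1$, the other tree edges the weights $w^2$, and all remaining edges weight zero. Write the Laplacian as $tL'+L''$. The kernel of $L'$ consists of the functions that are constant on $\mathcal H$. The orthogonal compression of $L''$ to this kernel is the operator $S_{w^2}$ of $\mathcal T_2$.

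The nonzero eigenvalues of $L'$ and the eigenvalues of this compression are simple. By first-order perturbation theory, $tL'+L''$ has simple spectrum for large $t$. As $t\to\infty$, its eigenlines converge to those of

- the constant vector $u_1$;
- the nonconstant eigenvectors of $\mathcal T_1$, extended by zero, which we label by $I_1$;
- the nonconstant eigenvectors of $\mathcal T_2$, lifted to be constant on $\mathcal H$, which we label by $I_2$.

Suppose that $\sum_iu_i(v)b_i$, with $b_i\in B_i$, vanishes on $\mathcal L$ for these limit vectors. The terms outside $I_1$ are constant on $\mathcal H$, so the sum over $I_1$ is constant on $\{h_0,\dots,h_f\}$. Hence $b_i=0$ for $i\in I_1$. The sum over $I_2$ is then constant on $\mathcal F\cup\{h\}$, so $b_i=0$ for $i\in I_2$. Finally $b_1=0$.

Separation is an open condition, so it also holds for large finite $t$. This is the example required in step 1. ∎

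### A.5. Completion of the proof

In Algorithm 1, the quantity $|\mathcal F|-\rho(|\mathcal F|+|\mathcal W|)$ starts below zero and grows by at most 1 per step. So $|\mathcal F|<\rho M_2+\tau+1$ at the end, and
$$|\mathcal L|=|\mathcal F|+f+1\le\rho(N-1)+2\tau+3\le l+3\sqrt{l\kappa}+6\kappa .$$

By admissibility and Proposition 1, the matrices $\Phi_1U_1,A_2,\dots,A_R$ resolve $\Omega$ for almost all weights on $\mathcal G_1$. Fix such weights. The slices along factor 2 then have independent columns and load at most $l_2$. Proposition 1 allows us to replace $A_2$ by $\Phi_2U_2$ for almost all weights on $\mathcal G_2$. We continue in this way through all factors.

The weights for which all spectra are simple and the final matrices resolve $\Omega$ form an open set. By Fubini's theorem, its complement is null. ∎

## Appendix B. Proof of Theorem 2

### B.1. Two factors

Put $n=l_2$ and $d_i=|\Omega_i|\le\Delta_2<n$, omitting empty slices. For generic $A_2$, the columns of each slice are independent. We claim that, generically, every subspace $Z\subseteq\mathbb C^n$ satisfies
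$$\sum_iy_i(c-d_i+y_i)\le\Delta_1zc,\tag{7}$$
where $z=\dim Z$, $c=n-z$ and $y_i=\dim(B_i\cap Z)$.

Fix $Z$ and the numbers $y_i$. Modulo $Z$, the columns of slice $i$ have rank $d_i-y_i\le c$. Thus exactly $y_i$ of them depend, modulo $Z$, on earlier columns of that slice. Fix which ones they are, among finitely many possibilities.

Now choose the columns of $A_2$ in order. A column that is dependent in slice $i$ is confined, given the earlier columns, to a subspace of codimension at least $c-d_i+y_i$. Each column belongs to at most $\Delta_1$ slices, so the largest of its codimensions is at least their sum divided by $\Delta_1$. The matrices in question therefore form a constructible set of codimension at least
$$\Delta_1^{-1}\sum_iy_i(c-d_i+y_i).$$
The subspace $Z$ varies in a Grassmannian of dimension $zc$. Hence the matrices admitting a violation of (7) have positive codimension, which proves the claim.

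Suppose that $Y=\sum_iy_i>l_1z$ for some $Z\neq0$. Since $Y\le K\le l_1n$, we have $c>0$ and $Y/K>z/n$. By Cauchy–Schwarz,
$$\sum_iy_i(d_i-y_i)\le\Delta_2\sum_i\Big(y_i-\frac{y_i^2}{d_i}\Big)\le\Delta_2Y\Big(1-\frac YK\Big)\le\frac{\Delta_2Yc}{n}.$$
Substituting in (7) gives $Y(1-\Delta_2/l_2)\le\Delta_1z$. By (3), this implies $Y\le l_1z$, a contradiction. ∎

### B.2. Any number of factors

We use a Gaussian moment comparison in the spirit of [22]. For $r\ge2$, let the $A_r$ have independent real $N(0,1/l_r)$ entries, and put $T_r=A_r^TA_r$. Write $\|X\|_{(p)}=(\mathbb E\|X\|^p)^{1/p}$.

If $G$ is $a\times b$ with independent $N(0,1/a)$ entries and $b,p\le a$, integrating the tail bound in [23, Thm. 4.6.1] gives
$$\|G^TG-I\|_{(p)}\le C\sqrt{(b+p)/a},\tag{8}$$
with an absolute constant $C$.

Let $\Theta$ be a list of at most $K$ points of $\prod_{r\ge2}[N_r]$, with repetitions allowed. Suppose that $c\ge1$ and positive integers $k_r$ have the following property: for every $S\subseteq\{2,\dots,R\}$, at most $ck_S$ entries of $\Theta$ agree outside $S$. Choose $X_r\in\{I,T_r,T_r-I\}$. Let $X_\Theta$ be obtained from $\bigotimes_{r\ge2}X_r$ by taking the rows and columns listed in $\Theta$. Let $X_r'$ be defined like $X_r$, with $k_r$ in place of $N_r$. We claim that, for even $p$,
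$$\|X_\Theta\|_{(p)}\le K^{1/p}c\prod_{r\ge2}\|X_r'\|_{(p)}.\tag{9}$$

By Wick's formula, with $i_{p+1}=i_1$,
$$\mathbb E\prod_{t=1}^pX_r(i_t,i_{t+1})=\sum_\pi\gamma_r(\pi)\,\mathbf 1\{t\mapsto i_t\text{ is constant on the blocks of }\pi\},$$
where $\pi$ ranges over partitions of $[p]$. The coefficients are nonnegative and do not depend on $N_r$. This also holds for $T_r-I$, since subtracting $I$ just removes the pairings that match the two Gaussians of one factor.

Given partitions $\pi_2,\dots,\pi_R$, choose a compatible $p$-tuple from $\Theta$ one entry at a time. The first entry has at most $K$ choices. Entry $t>1$ has at most $ck_S$ choices, where $S$ consists of those $r$ for which $t$ begins a new block of $\pi_r$. So there are at most $Kc^{p-1}\prod_rk_r^{|\pi_r|-1}$ tuples. Moreover,
$$\sum_\pi\gamma_r(\pi)k_r^{|\pi|-1}=k_r^{-1}\,\mathbb E\operatorname{tr}\big((X_r')^p\big)\le\mathbb E\|X_r'\|^p .$$
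Since $\|X_\Theta\|^p\le\operatorname{tr}(X_\Theta^p)$, this proves (9).

Let $1/\theta$ be a large integer, and set $\delta=\theta^R/4$ and $p=2\lceil\kappa/\theta\rceil$. Then $p\le\theta l_r$ and $(2K)^{1/p}\le2^{\theta/2}$. Let $W_i$ consist of the columns of $\bigotimes_{r\ge2}A_r$ in slice $i$, and let $W=[W_1\ W_2\ \cdots]$. We apply (8) and (9) twice.

1. Let $\Theta$ be the projection of $\Omega$ to the last $R-1$ coordinates, with multiplicities. The hypotheses allow $k_r=l_r/\theta$ and $c=\theta^{R-1}l_1/(1+\varepsilon)$. Take every $X_r=T_r$. Applying (8) to the rescaled transpose gives $\|X_r'\|_{(p)}\le\theta^{-1}(1+O(\sqrt\theta))$. Hence
$$\|W^TW\|_{(p)}\le(1+O_R(\sqrt\theta))\,\frac{l_1}{1+\varepsilon}.$$

2. Let $\Theta=\Omega_i$, $c=1$ and $k_r=\lceil\theta l_r\rceil$. Expanding $\bigotimes_r(I+(T_r-I))$ gives
$$\|W_i^TW_i-I\|_{(p)}=O_R(\sqrt\theta).$$

There are at most $K$ nonempty slices. By Markov's inequality, some realization satisfies all these bounds in operator norm, up to a factor $(K+2)^{1/p}\le 2^{\theta/2}$. For small $\theta$, each $W_i$ is then injective. The projection onto its range is at most $W_iW_i^T/\sigma_{\min}(W_i)^2$. By (5), the load is at most
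$$\frac{\|W\|^2}{\min_i\sigma_{\min}(W_i)^2}\le(1+O_R(\sqrt\theta))\frac{l_1}{1+\varepsilon}\le l_1,$$
provided that $\theta$ is small enough in terms of $R$ and $\varepsilon$. ∎

## Appendix C. Proof of Theorem 3

Here the replacement step is the folded Wronskian argument of [19], applied to families of subspaces as in [11].

**Lemma 5.** *Let $B_0,\dots,B_{N-1}\subseteq\mathbb C^n$ have load at most an integer $l$. Let $\omega=e^{2\pi\mathrm i/(sN)}$ and $L=sl+Nn$. Then $(\omega^{kj})_{0\le k<L,\ 0\le j<sN}$ separates the family $(B_{\lfloor j/s\rfloor})_j$.*

*Proof.* Suppose that $(b_j)$ is a nonzero relation. Let $Z$ be the span of the $b_j$, and let $d=\dim Z$. Then
$$F(x)=\sum_j\frac{b_j}{x-\omega^j}=\frac{q(x)}{x^{sN}-1}=O(|x|^{-L-1}).$$
In a suitable basis of $Z$, the entries of $q$ are nonzero polynomials of distinct degrees $e_1,\dots,e_d<sN$. The determinant
$$\det[F(x),F(\omega x),\dots,F(\omega^{d-1}x)]$$
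is not identically zero, because its leading coefficient is a nonzero multiple of the Vandermonde determinant of $\omega^{e_1},\dots,\omega^{e_d}$.

At $\omega^j$, the residues of the columns are multiples of $b_j,\dots,b_{j+d-1}$, with indices modulo $sN$. Except for at most $N(d-1)$ values of $j$, all of them lie in $B_{\lfloor j/s\rfloor}\cap Z$. At an exceptional value, the pole has order at most $d$. Counting poles as in Lemma 1 gives
$$d(L+1)\le sld+N(d-1)d,$$
which contradicts the choice of $L$. ∎

Translate $\Sigma$ into the positive orthant. Let $\Omega$ index the cubes $\eta(i+[0,1)^R)$ that meet $\Sigma$. For every nonempty $S$,
$$\limsup_{\eta\to0}\ \eta^{|S|}\Delta_S(\Omega)\le\Delta_S(\Sigma).$$
Indeed, take largest sections of the union of cubes, and pass to a subsequence along which their positions converge. By compactness, these sections eventually lie in any open neighborhood of the section of $\Sigma$ at the limit position.

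Choose $D_r'<D_r$ that still satisfy the hypotheses. With $K=|\Omega|$ we have $\kappa=O(\log(1/\eta))$. So, by Theorem 2, the tuple $l_r=\lfloor D_r'/\eta\rfloor$ is admissible for small $\eta$. Fix such an $\eta$, and take $N>\max_r l_r$ with $\Omega\subseteq\{0,\dots,N-1\}^R$.

Subdivide each cell into $s_1$ parts along axis 1. By Lemma 5, a partial Fourier matrix together with $A_2,\dots,A_R$ resolves the refined band. The load along axis 2 is then at most $l_2$. We subdivide that axis, replace $A_2$, and continue.

At step $r$, the ambient dimension $n$ does not depend on $s_r$. We choose $s_r$ so large that the number $L_r$ of rows satisfies $L_r\le s_rN$ and $\beta_rL_r<D_r$, where $\beta_r=\eta/s_r$. At the end, the Kronecker product $A$ of the partial Fourier matrices is injective on the fully refined band.

It remains to apply the standard multicoset reduction [24]. The set
$$\Lambda_r=\Big\{\beta_r^{-1}\Big(m+\frac{k}{s_rN}\Big):m\in\mathbb Z,\ 0\le k<L_r\Big\}$$
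has density $\beta_rL_r<D_r$. Write $g(x)=\int\hat g(\xi)e^{2\pi\mathrm i\,x\cdot\xi}d\xi$. For $\xi$ in the box $Q=\prod_r[0,\beta_r)$, let $v(\xi)$ be the vector with entries $\hat g\big(\xi+(j_r\beta_r)_r\big)$. It is supported on the refined band.

For fixed $(k_1,\dots,k_R)$, the samples of $g$ are $|Q|$ times the Fourier coefficients on $Q$ of a unimodular multiple of the corresponding entry of $Av(\xi)$. Parseval's identity gives
$$\sum_{x\in\Lambda_1\times\dots\times\Lambda_R}|g(x)|^2=|Q|\int_Q\|Av(\xi)\|^2d\xi,\qquad\|g\|_2^2=\int_Q\|v(\xi)\|^2d\xi .$$
Both sampling inequalities now follow from the injectivity of $A$ on the refined band. ∎
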